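# EFFICIENCY IS UNDECIDABLE FOR PERIODIC LINEAR VECTOR EQUILIBRIUM PROBLEMS IN $\ell^p(\mathbb N)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear vector equilibrium problems with constraints in $\ell^p(\mathbb N)$, ordered by the positive cone, whose data are three rational matrices repeated along three diagonals. Here $1<p<\infty$ is rational. For a certain fixed size of the matrices, we prove that deciding whether the origin is an efficient solution is $\Pi_2$-complete. This holds for problems satisfying all the smoothness, surjectivity, interiority and convexity hypotheses of Gong's optimality conditions. Hence efficiency is not characterized by any rule asking for a nonzero multiplier in a space $\ell^s$ subject to a computable list of closed semialgebraic conditions. The existence of a strictly positive multiplier is also undecidable. For the corresponding problems in $\ell^p(\mathbb Z)$, we give a decidable necessary and sufficient condition. As applications, we treat vector optimization problems and vector variational inequalities without constraints.

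*2020 Mathematics Subject Classification*: 90C29, 90C46, 49J40, 03D35.

*Key words and phrases*: Vector equilibrium problems, Efficient solution, Optimality conditions, Toeplitz operator, Undecidability.

## 1. Introduction

A basic task in the theory of vector equilibrium problems is to recognize solutions by means of multipliers. For linear vector optimization in finite dimensions, Isermann [2] showed that the efficient solutions are exactly those with a strictly positive multiplier. Gong [3] treated weakly and properly efficient solutions to convex vector equilibrium problems. For ordering cones that may have empty interior, Zheng and Ng [4], Durea, Dutta and Tammer [5], and Bao and Mordukhovich [6] obtained necessary conditions in approximate form or under additional assumptions. García-Castaño and Melguizo-Padial [7] used processes as multipliers. For special infinite-horizon models with curvature bounds, Cass [8] characterized efficiency completely; see also Dognini [9].

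Gong [1] considered efficient solutions for cones such as the positive cone $C$ of $\ell^p$. Under surjectivity assumptions, he proved that a nonzero multiplier in $C^*$ is necessary. Under convexity assumptions, he proved that a multiplier in the quasi-interior $C^\#$ is sufficient. Points that satisfy the first condition and violate the second are left undecided. For linear problems, the asymptotic Farkas lemma (see [10]) settles them by infinitely many approximate multipliers. It is natural to ask whether an exact multiplier rule, or any finite test, can settle them when the problem is linear and has a finite description.

In this paper we give a negative answer for problems defined by a block tridiagonal Toeplitz operator on $\ell^p(\mathbb N)$. Efficiency is $\Pi_2$-complete on a family lying entirely between the two conditions of [1] (Theorem 3.1). Thus neither efficiency nor inefficiency always has a finite certificate, and no effective multiplier rule in the sense of Definition 2.4 is exact (Theorem 3.3). The sufficient condition of [1] is itself undecidable (Theorem 3.2). Without surjectivity, so is the existence of a nonzero positive multiplier at a point known to be efficient (Theorem 4.2). The endpoint of $\mathbb N$ matters: on $\mathbb Z$, a finite chain of multipliers decides efficiency (Theorem 3.4).

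The closest undecidability results known to us depend on nonconvexity. Koiran, Cosnard and Garzon [11] simulated Turing machines by piecewise affine maps. Ben-Amram, Genaim and Masud [12] proved undecidability for integer loops with a piecewise linear instruction or an irrational coefficient. Fijalkow, Ouaknine, Pouly, Sousa-Pinto and Worrell [13] proved that reachability for linear control systems is undecidable when the control set is a finite union of affine subspaces. For convex polytopes they showed it to be at least as hard as the positivity problem for linear recurrences.

The obstacle in the convex case is that a solution may average different branches of a computation. We store the memory of a machine in a number that is expanded by the same factor at every step, and we adjoin formal second moments. Averaging then creates a negative variance, which grows until it violates a linear bound. The construction uses Balas's description of the convex hull of a union of polytopes [14] and the lifting familiar from moment relaxations [15]. It is related in spirit to the theorem of Boldrin and Montrucchio [16] that heavily discounted concave programs can have arbitrary smooth optimal dynamics. The proof on $\mathbb Z$ is a facial reduction in the sense of Borwein and Wolkowicz [17]; a related positivity question for polynomial modules is treated in [18].

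## 2. Preliminaries and Definitions

Let $X,Y,Z$ be real Banach spaces, and let $C\subset Y$ and $K\subset Z$ be closed convex pointed cones with $\operatorname{int}K\ne\emptyset$. We write $C^*,K^*$ for the dual cones and $C^\#$ for the set of functionals that are strictly positive on $C\setminus\{0\}$. Given $F:X\times X\to Y$ and $g:X\to Z$, put $F_{\bar x}=F(\bar x,\cdot)$ and $A=\{x:g(x)\in-K\}$.

**Definition 2.1.** A point $\bar x\in A$ is an *efficient solution* if $F(\bar x,y)\notin-C\setminus\{0\}$ for all $y\in A$.

Consider the equations
$$y^*\circ F'_{\bar x}(\bar x)+z^*\circ g'(\bar x)=0,\qquad z^*(g(\bar x))=0.\tag{1}$$
We say that (NC) holds if (1) has a solution with $y^*\in C^*\setminus\{0\}$ and $z^*\in K^*\setminus\{0\}$. We say that (SC) holds if it has a solution with $y^*\in C^\#$ and $z^*\in K^*$.

**Theorem 2.1.** (see [1], Theorems 3.1 and 3.2) *Let $\bar x\in A$ and $F(\bar x,\bar x)=0$, and let $F_{\bar x}$ and $g$ be of class $C^1$.*

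(a) *If $F'_{\bar x}(\bar x)$ and $g'(\bar x)$ are surjective and $\bar x$ is efficient, then (NC) holds.*

(b) *If $F_{\bar x}$ is $C$-convex, $g$ is $K$-convex and (SC) holds, then $\bar x$ is efficient.*

From now on, $p\in(1,\infty)$ is a fixed rational number and $q=p/(p-1)$. Rationality is used only for upper bounds on complexity. Let $\mathbb N=\{0,1,\dots\}$ and $\ell^p_n=\ell^p(\mathbb N;\mathbb R^n)$. Listing the scalar coordinates identifies $\ell^p_n$ with $\ell^p$. Inequalities between vectors are coordinatewise, and $e_j$ denotes a coordinate vector.

**Definition 2.2.** A *Toeplitz operator of size $(m,n)$* is given by three $m\times n$ matrices through
$$(Gh)_t=G^-h_{t-1}+G^0h_t+G^+h_{t+1},\qquad t\in\mathbb N,\quad h_{-1}=0.$$
It is *rational* if the three matrices are rational.

Such an operator acts on all sequences and is bounded from $\ell^p_n$ to $\ell^p_m$. Its transpose $G^*$ is a Toeplitz operator of size $(n,m)$.

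**Definition 2.3.** For a Toeplitz operator $G$ of size $(m,n)$, the problem $P(G)$ has the data
$$X=Y=\mathbb R\times\ell^p_n,\qquad C=\{y:y\ge0\},\qquad F(x,y)=x-y,$$
$$Z=\mathbb R\times\ell^p_m,\qquad K=\{(s,z):\|z\|_p\le s\},\qquad g(s,h)=(s,Gh).$$
For a Toeplitz operator $T$ of size $(m,n)$, the problem $V(T)$ has $A=X=\ell^p_n$, $Y=\ell^p_m$, $C=\{y:y\ge0\}$ and $F(x,y)=T(y-x)$.

Thus $V(T)$ is both a vector optimization problem and a vector variational inequality without constraints. In both problems $C$ has empty interior.

A set of integers is $\Pi_2$ if it has the form $\{k:\forall i\,\exists j\ \mathcal R(k,i,j)\}$ with $\mathcal R$ decidable. It is $\Sigma_2$ if its complement is $\Pi_2$. A member of either class is *complete* if every member of that class is its preimage under a computable map. A $\Pi_2$-complete set is not $\Sigma_2$, so neither it nor its complement is recursively enumerable (see [20]). Finite rational data are coded by integers.

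**Definition 2.4.** An *effective multiplier rule* consists of an exponent $s\in[1,\infty]$, rational or infinite, and an algorithm. Given a rational Toeplitz operator $G$, the algorithm lists finitely or infinitely many conditions on a real sequence $\lambda$. Each condition says that finitely many specified coordinates lie in a closed semialgebraic set defined over $\mathbb Q$. The operator $G$ *satisfies the rule* if some nonzero $\lambda\in\ell^s$ obeys all the conditions.

The Fritz John rules for $P(G)$ and $V(G)$ are examples.

**Lemma 2.1.** *The operators satisfying an effective multiplier rule form a $\Sigma_2$ set.*

*Proof.* Closed balls of $\ell^s$ are compact for coordinatewise convergence. So the rule is satisfied if and only if there are integers $j\geq0$ and $R\ge1$ such that, for every $i$, some $\lambda$ with $\|\lambda\|_s\le R$ and $|\lambda_j|\ge1/R$ obeys the conditions listed during the first $i$ steps of the algorithm. For fixed $j,R,i$, this statement involves only finitely many real variables and is decidable by Tarski's theorem [21]. ∎

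A *counter program* has finitely many counters with values in $\mathbb N$ and finitely many instructions. Each instruction $l$ has one of three forms:

- increase counter $i$ by one and go to $l'$;
- if counter $i$ is positive, decrease it by one and go to $l'$, and otherwise go to $l''$;
- halt.

On input $k$, the first counter starts at $k$ and the others at zero. Steps are numbered from $0$. Some instructions may be *marked*, and a step is marked if its instruction is.

Counter programs simulate Turing machines [19]. Moreover, the set of $k$ for which the $k$-th recursively enumerable set is infinite is $\Pi_2$-complete [20]. We can therefore fix two programs.

- The program $\mathcal M_1$ has no marks, and the set of inputs on which it halts is undecidable.
- The program $\mathcal M_2$ performs infinitely many unmarked steps on every input, and the set of inputs on which it performs infinitely many marked steps is $\Pi_2$-complete. It enumerates the $k$-th recursively enumerable set and makes one marked step for each new element.

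The next lemma is the main tool. Its proof is given in the appendix.

**Lemma 2.2.** *Let $\mathcal M$ be a counter program. There are Toeplitz operators $G(\xi)$, $\xi\in\mathbb R^r$, of one size $(m,n)$, whose entries are affine functions of $\xi$ with rational coefficients, and a computable sequence $\xi^k\in\mathbb Q^r$, such that $G_k=G(\xi^k)$ has the following properties.*

(a) *$G_k$ maps $\ell^p_n$ onto $\ell^p_m$.*

(b) *If $\mathcal M$ halts on input $k$, there is $\zeta\in\ell^q_m$ such that every coordinate of $G_k^*\zeta$ is positive.*

(c) *Suppose that $\mathcal M$ does not halt on input $k$. Put $t_j=(2^j-1)(k+2)$ and $\sigma_0=1$. For $t_j\le t<t_{j+1}$, put $\sigma_{t+1}=2\sigma_t$ if step $j$ is marked, and $\sigma_{t+1}=\sigma_t/2$ otherwise. Then there is a nonzero sequence $h\ge0$ with $G_kh=0$. Every such sequence, after multiplication by a positive number, satisfies $\|h_t\|_1=\sigma_t$ for all $t\ge1$.*

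**Remark 2.1.** Since $t_{j+1}-t_j>t_j$, we have $\sigma_{t_{j+1}}\ge1$ if step $j$ is marked and $\sigma_{t_{j+1}}\le1$ otherwise. If only finitely many steps are marked, $\sigma_t$ decays geometrically. Hence the sequences in (c) belong to $\ell^p_n$ if and only if only finitely many steps are marked. The same holds for $\ell^q_n$.

## 3. Optimality Condition

In this section we first prove the negative results on $\mathbb N$ and then give the exact condition on $\mathbb Z$.

**Lemma 3.1.** *Consider $P(G)$ at $\bar x=0$.*

(a) *The origin is efficient if and only if*
$$\{h\in\ell^p_n:\ h\ge0,\ Gh=0\}=\{0\}.\tag{2}$$

(b) *(NC) always holds.*

(c) *(SC) holds if and only if, for some $\zeta\in\ell^q_m$, every coordinate of $G^*\zeta$ is positive.*

*Proof.* Efficiency means that $A\cap C=\{0\}$, where $A=\{(s,h):\|Gh\|_p\le-s\}$. A point $(s,h)\ge0$ lies in $A$ exactly when $s=0$ and $Gh=0$. This proves (a).

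We have $K^*=\{(a,\zeta):\|\zeta\|_q\le a\}$. For $z^*=(a,\zeta)$, the equations (1) reduce to $y^*=(a,G^*\zeta)$. Taking $a=1$ and $\zeta=0$ gives (b). Since $a$ can be taken arbitrarily large, (c) follows. ∎

**Theorem 3.1.** *There are $m,n$ such that the set of rational Toeplitz operators $G$ of size $(m,n)$ for which $0$ is an efficient solution to $P(G)$ is $\Pi_2$-complete. More precisely, there is a computable sequence $G_k$ of such operators for which:*

(a) *in every $P(G_k)$, the maps $F_0$ and $g$ are bounded, linear and surjective, and $g(x)\in-\operatorname{int}K$ for some $x$;*

(b) *in every $P(G_k)$, (NC) holds at $0$ and (SC) fails at $0$;*

(c) *the set of $k$ for which $0$ is an efficient solution to $P(G_k)$ is $\Pi_2$-complete.*

*Proof.* The conditions $h\ge0$, $Gh=0$ have the form required in Definition 2.4, with $s=p$. By Lemma 2.1, property (2) is therefore $\Pi_2$.

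Apply Lemma 2.2 to $\mathcal M_2$. Part (a) follows from Lemma 2.2(a), with $x=(-1,0)$. By Lemma 2.2(c) and Remark 2.1, $G_k$ satisfies (2) exactly when $\mathcal M_2$ makes infinitely many marked steps on input $k$. This proves (c) and the first assertion.

It remains to show that (SC) fails. Suppose that $\zeta\in\ell^q_m$ and every coordinate of $G_k^*\zeta$ is positive. Take $h$ as in Lemma 2.2(c), and let $h^{[t]}$ agree with $h$ up to time $t$ and vanish afterwards. Since $G_kh=0$,
$$\langle G_k^*\zeta,h^{[t]}\rangle=\langle\zeta,G_kh^{[t]}\rangle=-\langle\zeta_t,G_k^+h_{t+1}\rangle+\langle\zeta_{t+1},G_k^-h_t\rangle.\tag{3}$$
For $t\ge1$, the left side is positive and nondecreasing in $t$. There are infinitely many unmarked steps, so Remark 2.1 gives infinitely many $t$ with $\|h_t\|_1\le1$ and $\|h_{t+1}\|_1\le2$. Since $\zeta_t\to0$, the right side of (3) tends to zero along these $t$. This is a contradiction, and (b) follows from Lemma 3.1. ∎

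**Theorem 3.2.** *For a certain fixed size, no algorithm decides, given a surjective rational Toeplitz operator $G$, whether $P(G)$ satisfies (SC) at $0$.*

*Proof.* Apply Lemma 2.2 to $\mathcal M_1$. If the program halts on input $k$, then (SC) holds by Lemmas 2.2(b) and 3.1(c). Otherwise there is a nonzero $h\ge0$ in $\ell^p_n$ with $G_kh=0$. Then $0$ is not efficient, and (SC) fails by Theorem 2.1(b). ∎

**Theorem 3.3.** *Let $G_k$ be as in Theorem 3.1. For every effective multiplier rule there are infinitely many $k$ for which exactly one of the following holds: $G_k$ satisfies the rule; $0$ is an efficient solution to $P(G_k)$.*

*Proof.* Otherwise the set in Theorem 3.1(c) would differ by a finite set from a $\Sigma_2$ set, by Lemma 2.1. It would then be $\Sigma_2$, which is impossible. ∎

**Remark 3.1.** The polar of the cone in (2) is the closure of $G^*\ell^q_m-(\ell^q_n)_+$. Property (2) says that this polar contains every $e_j$. We recover the familiar asymptotic condition: $0$ is efficient if and only if, for all $j$ and all $i\ge1$, there is a finitely supported rational $\zeta$ with
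$$\|(e_j-G^*\zeta)_+\|_q<1/i.$$
By Theorem 3.1, this form "for all, there exists" is optimal in the arithmetical hierarchy.

**Remark 3.2.** Definition 2.4 does not cover rules with infinitely many strict inequalities. The rule (SC) is of that kind and is treated separately in Theorem 3.1(b). All these results concern exact efficiency for exact data. We make no assertion about generic problems, and we have not tried to make $m,n$ small.

We now replace $\mathbb N$ by $\mathbb Z$. Let $(Sh)_t=h_{t+1}$. An $m\times n$ matrix $T(z)$ over $\mathbb Q[z,z^{-1}]$ defines an operator $T=T(S)$ from $\ell^p(\mathbb Z;\mathbb R^n)$ to $\ell^p(\mathbb Z;\mathbb R^m)$, and $V(T)$ is defined as before. On either index set,
$$0\text{ is efficient for }P(G)\iff0\text{ is efficient for }V(T),\quad\text{where }Th=(-h,Gh,-Gh),\tag{4}$$
because both statements are equivalent to (2). So it suffices to treat $V(T)$.

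**Theorem 3.4.** *On $\mathbb Z$, the origin is an efficient solution to $V(T)$ if and only if there are a partition $J_1,\dots,J_k$ of $\{1,\dots,m\}$ and row vectors $y^1,\dots,y^k\in\mathbb Q(z)^m$ such that, for each $i$, as $z\to1$:*

(a) *$y^i(z)T(z)\to0$;*

(b) *$y^i_j(z)$ has a finite positive limit for $j\in J_i$;*

(c) *$y^i_j(z)\to0$ for $j\in J_{i+1}\cup\dots\cup J_k$.*

*An algorithm decides whether this condition holds.*

*Proof.* Suppose that the condition holds, and let $u=-Th\ge0$, with components $u^1,\dots,u^m\in\ell^p(\mathbb Z)$. Assume inductively that $u^j=0$ outside $J=J_i\cup\dots\cup J_k$.

Multiply $y=y^i$ by a polynomial with value $1$ at $z=1$, so that $(1-z)^sy(z)$ is polynomial for some integer $s\ge0$. By (a)–(c), the entries of $c=yT$ and the $y_j$ with $j\in J$ are then Laurent polynomials. Apply the operator with symbol $(1-z)^sy(z)$ to $u+Th=0$. Since $I-S$ is injective on $\ell^p(\mathbb Z)$, we obtain
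$$\sum_{j\in J}y_j(S)u^j+c(S)h=0.$$
Every Laurent polynomial is congruent to its value at $1$ modulo $1-z$. Hence
$$\sum_{j\in J_i}y_j(1)u^j=(I-S)\varphi\quad\text{for some }\varphi\in\ell^p(\mathbb Z).$$
The left side is nonnegative, so $\varphi$ is monotone and therefore zero. Thus $u^j=0$ for $j\in J_i$. By induction $u=0$, and the origin is efficient.

For the converse we construct the blocks successively. Let $J\ne\emptyset$ be the set of indices not yet used. Put $H=(T,I_J)$, where $I_J$ consists of the columns of the identity indexed by $J$. Compute a Smith form $H=U_1\Lambda U_2$ over $\mathbb Q[z,z^{-1}]$, and let $\rho$ be its rank. The first $\rho$ rows of $U_2$ have the form $yH$ with $y\in\mathbb Q(z)^m$. The columns of $U_2^{-1}$ after the first $\rho$ lie in the kernel of $H$. At $z=1$, these rows span a subspace $E\subset\mathbb Q^n\times\mathbb Q^J$, and these columns span $E^\perp$.

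Apply Stiemke's alternative to the projection of $E^\perp$ on $\mathbb Q^J$. Exactly one of the following cases occurs, and linear programming decides which.

*Case 1: $E$ contains $(0,\eta)$ with $\eta\ge0$ and $\eta\ne0$.* Then some $y\in\mathbb Q(z)^m$ satisfies $yH\to(0,\eta)$ as $z\to1$. Take this $y$ as the next multiplier and the support of $\eta$ as the next block.

*Case 2: $E^\perp$ contains a vector whose coordinates in $J$ are all positive.* Then there are Laurent polynomial vectors $v,w$ with $Tv+I_Jw=0$ and all entries of $w(1)$ positive. Put $\varphi_t=\theta^{|t|}$, where $0<\theta<1$. As $\theta\to1$, we have $(w(S)\varphi)_t/\varphi_t\to w(1)$ uniformly in $t$. For $\theta$ near $1$, the vector $h=v(S)\varphi$ therefore satisfies $Th\le0$ and $Th\ne0$. The origin is not efficient.

After at most $m$ stages, we have either reached Case 2 or completed the partition. ∎

## 4. Application

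In this section we consider vector optimization problems and vector variational inequalities without constraints. The index set is again $\mathbb N$, and the only cone involved is the positive cone of $\ell^p$.

**Theorem 4.1.** *For a certain fixed size, the set of rational Toeplitz operators $T$ for which $0$ is an efficient solution to $V(T)$ is $\Pi_2$-complete.*

*Proof.* Hardness follows from Theorem 3.1 and (4). The origin is not efficient exactly when there are integers $j,R$ and a vector $h$ with $\|h\|_p\le R$, $Th\le0$ and $\langle e_j,Th\rangle\le-1$. The argument of Lemma 2.1 shows that this property is $\Sigma_2$. ∎

The next theorem shows that no decidable qualification condition identifies exactly those efficient solutions at which the multiplier rule is valid.

**Theorem 4.2.** *There is a computable sequence $T_k$ of rational Toeplitz operators of one size such that $0$ is an efficient solution to every $V(T_k)$, while the set*
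$$\{k:\ y^*\circ T_k=0\text{ for some }y^*\in C^*\setminus\{0\}\}$$
*is $\Sigma_2$-complete.*

*Proof.* Take $G_k$ from the proof of Theorem 3.1. For $u,v\in\ell^p_m$, put $(Dv)_t=v_t-v_{t-1}$, with $v_{-1}=0$, and
$$T_k(u,v)=(G_k^*u,\ Dv+u,\ Dv-u).$$
If $T_k(u,v)\le0$, then $Dv\le0$. Each component of $v$ is then nonincreasing from $v_{-1}=0$ and tends to zero. Thus $v=0$, and then $u=0$. So the origin is efficient.

A nonnegative functional $y^*=(h,y^+,y^-)$ annihilates $T_k$ if and only if
$$G_kh+y^+-y^-=0,\qquad D^*(y^++y^-)=0.$$
The second equation says that $y^++y^-\in\ell^q_m$ is constant, so $y^+=y^-=0$. Hence a nonzero multiplier exists exactly when $G_kh=0$ has a nonzero nonnegative solution in $\ell^q_n$. By Remark 2.1, this happens exactly when $\mathcal M_2$ makes finitely many marked steps on input $k$. ∎

**Theorem 4.3.** *There is a continuous affine map $T:\ell^p\to L(\ell^p,\ell^p)$ such that the finitely supported rational efficient solutions to the vector variational inequality*
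$$(Tx)(y-x)\notin-C\setminus\{0\}\quad\text{for all }y\in\ell^p$$
*form a $\Pi_2$-complete set.*

*Proof.* Take the family $G(\xi)$ associated with $\mathcal M_2$. Let $\xi(x)$ consist of the first $r$ scalar coordinates of $x$, and put
$$(Tx)h=\bigl(-h,\ G(\xi(x))h,\ -G(\xi(x))h\bigr).$$
Then $x$ is efficient if and only if $G(\xi(x))$ satisfies (2). For finitely supported rational $x$ this is a $\Pi_2$ property. By Theorem 3.1(c), it is complete already on the points $(\xi^k,0,0,\dots)$. ∎

## 5. Appendix

Fix a counter program $\mathcal M$ with counters $1,\dots,d-1$, where $d\ge2$. We pass from the program to an automaton, then to affine maps on polytopes, and finally to linear equations.

The automaton uses the letters $0,1,\dots,d$. The letter $0$ is a blank and $d$ is a separator. Its state set $Q$ consists of a start state and the pairs $(l,0),(l,1)$, where $l$ is an instruction other than halt. For an increment instruction put $l''=l'$. We define a partial map $\tau(u,b)=(u',a)$, which means that in state $u$ the automaton reads $b$, writes $a$ and enters $u'$.

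- On reading $d$, it selects the first instruction if it is in the start state, $l'$ if it is in $(l,1)$, and $l''$ if it is in $(l,0)$. If the selected instruction $\hat l$ is halt, $\tau$ is undefined. Otherwise it writes $d$ and enters $(\hat l,0)$.
- In state $(l,0)$, if $l$ increases counter $i$ and the letter read is $0$, it writes $i$ and enters $(l,1)$.
- In state $(l,0)$, if $l$ tests counter $i$ and the letter read is $i$, it writes $0$ and enters $(l,1)$.
- In all remaining cases it copies the letter and keeps its state, except that $\tau$ is undefined in the start state.

The pairs $\alpha=(u,b)$ in the domain of $\tau$ are called *modes*. Put $\beta_\alpha=2$ if the instruction in the new state $u'$ is marked, and $\beta_\alpha=1/2$ otherwise.

For input $k$, put $N=k+2$. The run begins at time $N$ in the start state, with
$$(b_N,\dots,b_{2N-1})=(d,0,1,\dots,1).$$
As long as $\tau(u_s,b_s)$ is defined, it continues by
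$$(u_{s+1},a_s)=\tau(u_s,b_s),\qquad b_{2s}=a_s,\qquad b_{2s+1}=0.\tag{5}$$
At time $s$ the letters $b_s,\dots,b_{2s-1}$ are already determined. *Round $j$* consists of the times $2^jN\le s<2^{j+1}N$.

**Lemma A.** *The run is infinite if and only if $\mathcal M$ does not halt on input $k$. In that case, throughout round $j$, the factor $\beta_{(u_s,b_s)}$ equals $2$ if step $j$ is marked and $1/2$ otherwise.*

*Proof.* By (5), the word read in round $j+1$ is the word written in round $j$, with a blank inserted after each letter. Thus every word read begins with $d,0$ and contains no other $d$.

We claim that round $j$ selects the instruction of step $j$, and that the number of letters $i$ in its word is the value of counter $i$ before that step. This holds for $j=0$. An increment changes exactly one blank into $i$. A test erases exactly one $i$ if there is one, and the final state of the round records whether there was one. Hence the claim passes to the next round, and the lemma follows. ∎

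Let $\Xi$ be the polytope of triples $\xi=(\pi,v,R)$, where $\pi$ is a probability vector in $\mathbb R^Q$, $v\in[0,d+1]\times[0,1]$ is a column vector, and $R$ is a symmetric $2\times2$ matrix with entries in $[0,(d+1)^2]$. We regard $\Xi$ as a subset of $\mathbb R^r$, where $r=|Q|+5$, and use Euclidean norms. Define
$$\Delta=vv^{\mathsf T}-R,\qquad W_0(\xi)=\|\pi\|^2-1+\Delta_{11},\qquad E(\xi)=|\Delta_{12}|+|\Delta_{22}|.$$
Choose an integer $L\ge1$ such that $W_0$ and $E$ are Lipschitz on $\Xi$ with constant $L/\operatorname{diam}\Xi$. Then put
$$W=W_0-\frac{E}{32L},\qquad B=128Ld.$$
Note that $\Xi$ and $L$ were chosen before $B$.

If $\xi=\sum\lambda_\alpha\xi_\alpha$ is a convex combination of points of $\Xi$, $\gamma$ is one of the indices, and $\psi$ is $W_0$ or $E$, then
$$|\psi(\xi)-\psi(\xi_\gamma)|\le L(1-\lambda_\gamma),\qquad\Bigl|\sum\lambda_\alpha\psi(\xi_\alpha)-\psi(\xi_\gamma)\Bigr|\le L(1-\lambda_\gamma).\tag{6}$$
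The same inequalities hold for $\psi=W$ with $2L$ in place of $L$.

For a mode $\alpha=(u,b)$ with $\tau(u,b)=(u',a)$, put
$$M=\begin{pmatrix}B&a\\0&B^{-1}\end{pmatrix},\qquad c=\begin{pmatrix}-Bb\\0\end{pmatrix},$$
$$f_\alpha(\pi,v,R)=\bigl(e_{u'},\ Mv+c,\ MRM^{\mathsf T}+Mvc^{\mathsf T}+cv^{\mathsf T}M^{\mathsf T}+cc^{\mathsf T}\bigr),$$
$$\Xi_\alpha=\{\xi\in\Xi:\ \pi=e_u,\ b\le v_1\le b+\tfrac12,\ f_\alpha(\xi)\in\Xi\}.$$
Each $f_\alpha$ is a rational affine map, and it transforms $\Delta$ into $M\Delta M^{\mathsf T}$. The $\Xi_\alpha$ are pairwise disjoint rational polytopes, possibly empty.

For each time $s$ reached by the run, define
$$x_s=\sum_{i=s}^{2s-1}b_iB^{s-i},\qquad \bar v_s=(x_s,B^{1-s})^{\mathsf T},\qquad\bar\xi_s=(e_{u_s},\bar v_s,\bar v_s\bar v_s^{\mathsf T}).$$
Then $0\le x_s-b_s\le d/(B-1)\le1/2$, so $\bar\xi_s\in\Xi$. Also $W(\bar\xi_s)=0$. If the run continues, (5) gives $x_{s+1}=B(x_s-b_s)+a_sB^{1-s}$. Consequently, for every mode $\alpha$,
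$$\bar\xi_s\in\Xi_\alpha\iff\alpha=(u_s,b_s),\qquad\text{and in that case }f_\alpha(\bar\xi_s)=\bar\xi_{s+1}.\tag{7}$$

The next lemma measures the effect of mixing several modes.

**Lemma B.** *Let $\xi=\sum\lambda_\alpha\xi_\alpha$ be a convex combination, over distinct modes, of points $\xi_\alpha\in\Xi_\alpha$. Put*
$$\lambda'_\alpha=\frac{\beta_\alpha\lambda_\alpha}{\sum_\gamma\beta_\gamma\lambda_\gamma},\qquad\xi'=\sum\lambda'_\alpha f_\alpha(\xi_\alpha),\qquad\delta=1-\max_\alpha\lambda_\alpha.$$
*Then $W(\xi')\ge B^2W(\xi)+\delta$.*

*Proof.* Let $z_\alpha$ be the vector formed by the coordinates $(\pi,v_1)$ of $\xi_\alpha$. Distinct modes satisfy $\|z_\alpha-z_\gamma\|\ge1/2$. The function $W_0$ is $\|(\pi,v_1)\|^2$ plus an affine function. Therefore
$$\sum\lambda_\alpha W_0(\xi_\alpha)-W_0(\xi)=\frac12\sum_{\alpha,\gamma}\lambda_\alpha\lambda_\gamma\|z_\alpha-z_\gamma\|^2\ge\frac18\Bigl(1-\sum\lambda_\alpha^2\Bigr)\ge\frac\delta8.$$
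By (6), $\sum\lambda_\alpha E(\xi_\alpha)-E(\xi)\le2L\delta$. Hence
$$\sum\lambda_\alpha W(\xi_\alpha)\ge W(\xi)+\frac{\delta}{16}.\tag{8}$$

Next fix a mode $\alpha$. Both $\xi_\alpha$ and $f_\alpha(\xi_\alpha)$ have $\|\pi\|=1$. Their matrices $\Delta$ and $\Delta'=M\Delta M^{\mathsf T}$ satisfy
$$\Delta'_{11}=B^2\Delta_{11}+2aB\Delta_{12}+a^2\Delta_{22},\qquad\Delta'_{12}=\Delta_{12}+\frac aB\Delta_{22},\qquad\Delta'_{22}=\frac{\Delta_{22}}{B^2}.$$
Since $0\le a\le d$ and $B\geq128d$, we get $E(f_\alpha(\xi_\alpha))\le E(\xi_\alpha)$ and $\Delta'_{11}\ge B^2\Delta_{11}-2dB\,E(\xi_\alpha)$. Moreover $B^2/(32L)=4dB\ge2dB+1$. Thus
$$W(f_\alpha(\xi_\alpha))\ge B^2\Delta_{11}-(2dB+1)E(\xi_\alpha)\ge B^2W(\xi_\alpha).\tag{9}$$

Finally choose $\gamma$ with $\lambda_\gamma=1-\delta$. Since $1/2\le\beta_\alpha\le2$, we have $1-\lambda'_\gamma\le4\delta$. All the points $f_\alpha(\xi_\alpha)$ lie in $\Xi$, so (6) gives
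$$W(\xi')\ge W(f_\gamma(\xi_\gamma))-8L\delta\ge\sum\lambda_\alpha W(f_\alpha(\xi_\alpha))-10L\delta.$$
Together with (8) and (9), this yields
$$W(\xi')\ge B^2W(\xi)+\Bigl(\frac{B^2}{16}-10L\Bigr)\delta\ge B^2W(\xi)+\delta.\qquad∎$$

**The proof of Lemma 2.2.** At each time $t\in\mathbb N$, introduce an unknown $\mu_t$ and an unknown $\nu_{t,\alpha,\omega}$ for each mode $\alpha$ and each vertex $\omega$ of $\Xi_\alpha$. Put $\nu_{-1}=0$. For $\xi\in\mathbb R^r$, consider the equations
$$\sum_{\alpha,\omega}\nu_{t,\alpha,\omega}\binom1\omega-\sum_{\alpha,\omega}\beta_\alpha\nu_{t-1,\alpha,\omega}\binom1{f_\alpha(\omega)}-\mu_t\binom1\xi=0,\qquad\mu_{t+1}=0.\tag{10}$$
These are $r+2$ scalar equations at each time. Put $m=r+3$ and introduce further unknowns $w_t^1,\dots,w_t^m$. Add $w_t^i$ to the left side of the $i$-th equation for $i<m$, and adjoin the equation $\sum_{i=1}^mw_t^i=0$.

With $h_t=(\mu_t,\nu_t,w_t)$, the left sides define a Toeplitz operator $G(\xi)$ of the required form. For input $k$, let $\xi^k=\bar\xi_N$. This point is rational and computable from $k$.

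The unknowns $w_t$ occur only in the equations at time $t$, where their coefficient matrix is invertible. This proves (a). In a nonnegative solution they all vanish. So the nonnegative solutions of $G_kh=0$ are those of (10) with $\xi=\xi^k$.

Take such a solution and put $\rho_t=\sum_{\alpha,\omega}\nu_{t,\alpha,\omega}$. We have $\mu_t=0$ for $t\ge1$. The first coordinate of (10) gives
$$\rho_0=\mu_0,\qquad\rho_t/2\le\rho_{t+1}\le2\rho_t.\tag{11}$$
If $\mu_0=0$, the solution is zero. Otherwise normalize it by $\mu_0=1$, so that every $\rho_t$ is positive, and define
$$\xi_t=\frac1{\rho_t}\sum_{\alpha,\omega}\nu_{t,\alpha,\omega}\,\omega,\qquad\lambda_{t,\alpha}=\frac1{\rho_t}\sum_\omega\nu_{t,\alpha,\omega},\qquad\delta_t=1-\max_\alpha\lambda_{t,\alpha}.$$
Grouping the vertices by mode writes $\xi_t=\sum\lambda_{t,\alpha}\xi_{t,\alpha}$ with $\xi_{t,\alpha}\in\Xi_\alpha$, where modes of weight zero are omitted. By (10), $\xi_0=\xi^k$. Since the $f_\alpha$ are affine, (10) also shows that $\xi_{t+1}$ is the point $\xi'$ of Lemma B. Hence
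$$W(\xi_0)=0,\qquad W(\xi_{t+1})\ge B^2W(\xi_t)+\delta_t.$$
Thus all $W(\xi_t)$ are nonnegative, and if one $\delta_t$ were positive they would tend to infinity. But $\xi_t\in\Xi$ and $W$ is bounded on $\Xi$. Therefore $\delta_t=0$ for all $t$.

So at each time a single mode $\alpha_t$ carries all the weight, and
$$\xi_t\in\Xi_{\alpha_t},\qquad\xi_{t+1}=f_{\alpha_t}(\xi_t),\qquad\rho_{t+1}=\beta_{\alpha_t}\rho_t.$$
By (7) and induction, $\xi_t=\bar\xi_{N+t}$ and $\alpha_t=(u_{N+t},b_{N+t})$ for all $t$. In particular the run is infinite, so $\mathcal M$ does not halt. Round $j$ corresponds to $t_j\le t<t_{j+1}$, and Lemma A gives $\rho_t=\sigma_t$. Thus $\|h_t\|_1=\sigma_t$ for $t\ge1$.

Conversely, suppose that $\mathcal M$ does not halt on input $k$. By (7), $\bar\xi_{N+t}$ is a convex combination of the vertices of $\Xi_\alpha$ for $\alpha=(u_{N+t},b_{N+t})$. Let $\nu_{t,\alpha,\omega}$ be $\sigma_t$ times its coefficients. Put $\mu_0=1$ and let all other unknowns vanish. This solves (10), and (c) is proved.

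Finally suppose that $\mathcal M$ halts on input $k$. We have shown that $G_kh=0$ then has no nonzero nonnegative solution. Consider the finite subsystem of equations at times $0,\dots,i$. As in (11), its nonnegative solutions satisfy $w_t=0$, $\mu_{t+1}=0$ and $\rho_t\le2^t\mu_0$ for $t\le i$. If every such subsystem had a nonnegative solution with $\mu_0=1$, a diagonal subsequence would converge coordinatewise to a nonzero nonnegative solution of the whole system. Hence, for all large $i$, the subsystem forces $\mu_0=0$, and therefore $h_0=\dots=h_i=0$.

Thus each scalar coordinate $\langle e_j,h\rangle$ vanishes on all nonnegative solutions of some finite subsystem. By the finite-dimensional Farkas lemma, there is a finitely supported $\zeta^j$ with $G_k^*\zeta^j\ge e_j$. The series
$$\zeta=\sum_{j}2^{-j}\frac{\zeta^j}{\|\zeta^j\|_q}$$
converges in $\ell^q_m$, and every coordinate of $G_k^*\zeta$ is positive. This proves (b). ∎
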